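\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{rem}{\bf Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\ell^*_{\mathrm d}}
\newcommand{\lc}{\ell^*_{\mathrm c}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{Leakage Thresholds for the Secure Decentralized Pliable Index Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure decentralized Pliable Index CODing (PICOD) with circular side information, each of $m$ users holds $s$ consecutive messages and must decode exactly one more from the broadcasts of the other users.
For $m\gg s$ the best linear codes have length about $3m/(2s)$, three times what a central transmitter needs.
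We ask how the length changes if a user may learn a fraction $\eps<1$ of each undesired message.
For $s\ge5$ and $m\ge 8s$, with nonlinear encoders allowed, we show that it falls in two jumps.
Up to an absolute additive constant, it is $3m/(2s)$ for $\eps<1/s$ and $m/s$ for $1/s\le\eps<1/(s-1)$.
For $\eps\ge1/(s-1)$ it is less than $4$, and we find it exactly when $(1-\eps)\floor{m/s}\ge3$.
With a central transmitter the length becomes bounded already at $\eps=1/s$.
Thus, as $m$ grows, the multiplicative cost of decentralization tends to $3$, $\infty$ and $1$ in the three ranges of $\eps$.
\end{abstract}

\section{Introduction}

This paper concerns the tradeoff between code length and information leakage in secure decentralized Pliable Index CODing (PICOD).

\paragraph*{Pliable Index Coding}
In Index Coding (IC) a transmitter broadcasts to users who already hold some of the messages and who each request a specific new one~\cite{ic}.
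PICOD lets the code designer choose which new message each user gets~\cite{picod}.
We consider circular side information, where $m$ messages lie on a cycle and each of $m$ users holds a different arc of $s$ messages.

\paragraph*{Decentralized Problems}
When there is no central transmitter, each user broadcasts a function of the messages it holds.
This at most doubles the length of a linear index code~\cite{eic}.
For circular PICOD with $m>2s$ it costs nothing, since two transmissions are optimal in both settings~\cite{dpicod}.

\paragraph*{Secure Problems}
Individual security requires that a user learn nothing about any single message that it neither holds nor desires~\cite{pic,sasi}.
Liu and Tuninetti showed that this is expensive in circular PICOD with $m>2s$.
In the feasible cases, optimal linear codes have length about $m/(2s)$ with a central transmitter~\cite{private} and about $3m/(2s)$ without one~\cite{sdpicod,source}.
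Those papers give no converse of this order for nonlinear codes.
A scheme for side information sets of unequal sizes appears in~\cite{target}.

\paragraph*{Problems with Leakage}
The length therefore goes from $2$ to about $3m/(2s)$ when security is imposed, and it is natural to ask how much security must be given up to get the short codes back.
We let each user learn a fraction $\eps$ of each undesired message.
Such a tolerance appears in the problem statement of~\cite{private}, but the dependence on it is not studied there.
The same measure has been used in private information retrieval~\cite{pir}, while the work on leakage in IC in~\cite{leak1,leak2} concerns a guessing eavesdropper.
We know of no earlier result on this tradeoff for PICOD.

{\bf Contributions:}
For $s\ge5$ and $m\ge8s$ we determine the centralized and the decentralized tradeoff to within an absolute additive constant.
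The converse bounds hold for arbitrary encoding functions, and the schemes are binary and vector linear.
We find that:
(i) leakage below $1/s$ saves at most a constant number of transmissions;
(ii) at $\eps=1/s$ the centralized length drops below $4$, but the decentralized length drops only to about $m/s$, where it stays for all $\eps<1/(s-1)$;
(iii) for $1/(s-1)\le\eps<1$ and $m$ large the two lengths are equal, and we give their exact value.
So the factor of three in~\cite{sdpicod} persists under small leakage, then becomes unbounded, and then disappears.

{\bf Paper Organization:}
The model is in Section~\ref{sec:model} and the results are in Section~\ref{sec:main}.
Section~\ref{sec:conv} proves the converse bounds.
Section~\ref{sec:ach} explains the schemes through examples, and Section~\ref{sec:concl} lists open questions.
The Appendices give the general schemes.

\section{Problem formulation}
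\label{sec:model}

There are $m$ users $u_i$ and $m$ independent messages $w_j$, each made of $\kappa$ uniform bits.
Indices are integers read modulo $m$, and $[a,b]$, $(a,b]$, $(a,b)$ denote intervals of integers.
We write $W_S:=\{w_j: j\in S\}$ and $x^+:=\max\{x,0\}$, and we often omit the braces of a one-element set.
User $u_i$ holds $W_{A_i}$, where $A_i:=[i-s+1,i]$.

In a \emph{decentralized} code, as in~\cite{source}, user $u_i$ broadcasts
\begin{align}
X_i:=\textbf{ENC}_i(W_{A_i}),
\end{align}
a string of $\kappa\ell_i$ bits.
All users receive $X:=(X_1,\dots,X_m)$, and the length is $\ell:=\sum_i\ell_i$.
In a \emph{centralized} code, $X$ is a string of $\kappa\ell$ bits that may depend on all messages.
The encoding functions need not be linear, and the lengths need not be integers.

For $0\le\eps<1$, a code is \emph{$\eps$-secure} if each user $u_i$ has a desired index $d_i\notin A_i$ such that
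\begin{align}
H(w_{d_i}\mid X,W_{A_i})&=0,\label{eq:dec}\\
I(w_j;X,W_{A_i})&\le\eps\kappa\quad\text{for all } j\notin A_i\cup d_i.\label{eq:sec}
\end{align}
Let $\ld(\eps)$ and $\lc(\eps)$ be the infimum of the lengths of $\eps$-secure decentralized and centralized codes, over all $\kappa$.
Both are nonincreasing in $\eps$, and $\lc\le\ld$.
The model of~\cite{sdpicod,source} is the case $\eps=0$.

\section{Main Contributions}
\label{sec:main}

For $s\ge5$ and $m>2s$, the linear schemes of \cite[Theorem~2]{source} and \cite[Theorem~1]{private} give, respectively,
\begin{align}
\ld(0)\le\frac{3m}{2s}+3,\qquad \lc(0)\le\Big\lceil\frac{\floor{m/s}}{2}\Big\rceil+1.
\label{eq:known}
\end{align}
These are the only results that we use without proof.
Define
\begin{align*}
F(\eps):=3+\big(1-(\floor{\tfrac s2}+1)\eps\big)^++\big(1-(\ceil{\tfrac s2}+1)\eps\big)^+ .
\end{align*}
For $\eps\ge1/s$ we have $3\le F(\eps)\le4-2/s$.

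\begin{thm}[\bf Converse for arbitrary encoders]
\label{thm:conv}
Let $s\ge5$ and $m\ge8s$. Then
\begin{align}
\ld(\eps)\ge\begin{cases}
\frac{3m}{2s}-1,& \eps<\frac1s,\\[2pt]
\frac ms-25,& \frac1s\le\eps<\frac1{s-1},
\end{cases}
\label{eq:convd}
\end{align}
and
\begin{align}
\lc(\eps)\ge\begin{cases}
\frac12\floor{\frac ms},& \eps<\frac1s,\\[2pt]
F(\eps),& \eps\ge\frac1s,\ (1-\eps)\floor{\frac ms}\ge3.
\end{cases}
\label{eq:convc}
\end{align}
\end{thm}

\begin{thm}[\bf Achievability]
\label{thm:ach}
Let $s\ge5$ and $m\ge8s$. Then
\begin{enumerate}
\item $\ld(\eps)\le m/s+6$ for $\eps\ge1/s$;
\item $\ld(\eps)\le F(\eps)$ for $\eps\ge1/(s-1)$;
\item $\lc(\eps)\le F(\eps)$ for $\eps\ge1/s$.
\end{enumerate}
\end{thm}

Table~\ref{tab} combines the two theorems with~\eqref{eq:known}.
The following is an immediate consequence.

\begin{cor}[\bf Cost of decentralization]
For fixed $s\ge5$ and fixed $\eps$,
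\begin{align*}
\lim_{m\to\infty}\frac{\ld(\eps)}{\lc(\eps)}=\begin{cases}
3,&0\le\eps<\frac1s,\\
\infty,&\frac1s\le\eps<\frac1{s-1},\\
1,&\frac1{s-1}\le\eps<1.
\end{cases}
\end{align*}
\end{cor}

\begin{table}[t]
\centering
\caption{Optimal lengths for $s\ge5$, $m\ge8s$ and $(1-\eps)\floor{m/s}\ge3$. The $O(1)$ terms are bounded independently of $m$, $s$ and $\eps$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c c c||}
\hline
Leakage & Decentralized & Centralized\\
\hline\hline
$0\le\eps<\frac1s$ & $\frac{3m}{2s}+O(1)$ & $\frac m{2s}+O(1)$\\
$\frac1s\le\eps<\frac1{s-1}$ & $\frac ms+O(1)$ & $F(\eps)$\\
$\frac1{s-1}\le\eps<1$ & $F(\eps)$ & $F(\eps)$\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:conv}}
\label{sec:conv}

\subsection{Preliminaries}

Fix an $\eps$-secure code of length $\ell$, and measure all entropies in units of $\kappa$ bits.
For disjoint index sets $S,T$ let
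\[
G(S|T):=I(W_S;X|W_T)=|S|-H(W_S|X,W_T),
\]
and let $G(S):=G(S|\emptyset)$.
Set functions of this kind are standard in IC converses, see for example~\cite{conv}.
The function $G$ is at most $\ell$, is nondecreasing in both arguments, and obeys the chain rule $G(S\cup S'|T)=G(S|T)+G(S'|T\cup S)$.
To \emph{reveal} indices in some order means to apply the chain rule in that order, and we call the resulting terms \emph{increments}.
By~\eqref{eq:dec} and~\eqref{eq:sec}, for $j\notin A_i\cup d_i$,
\begin{align}
G(d_i|A_i)=1,\qquad G(j|A_i\cup d_i)=G(j|A_i)\le\eps.
\label{eq:G}
\end{align}
The problem is invariant under the \emph{reflection} $j\mapsto-j$, which takes $u_i$ to $u_{s-1-i}$.

The first lemma is the mimicking argument of~\cite{private,sdpicod}, which remains valid with leakage.

\begin{lem}
\label{lem:pair}
$d_{r-1}=r$ if and only if $d_r=r-s$.
\end{lem}
\begin{proof}
If $d_{r-1}=r$, then $u_{r-1}$ learns $W_{A_r}$ and hence $w_{d_r}$.
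Since $\eps<1$, this forces $d_r\in(A_{r-1}\cup r)\setminus A_r=\{r-s\}$.
The other direction follows by reflection.
\end{proof}

Let $R$ be the set of indices $r$ with $d_{r-1}=r$.
Reflection takes $R$ to $s-R$.
By~\eqref{eq:G} and Lemma~\ref{lem:pair},
\begin{align}
G(j|A_{j+s})\le\eps\quad\text{whenever } j+s\notin R.
\label{eq:left}
\end{align}

Call a message \emph{common} if every user who does not hold it desires it.
If $w_j$ is not common, then $G(j)\le\eps$ by~\eqref{eq:G}.
If $w_0$ is common, then
\begin{align}
\{0,s\}\subseteq R\subseteq[0,s].
\label{eq:Rcommon}
\end{align}
Indeed $d_{-1}=d_s=0$, and for $r\in R$ the users $u_{r-1}$ and $u_r$ desire different messages, so one of them holds $w_0$.

The next lemma is a quantitative form of the argument in \cite[Proposition~1]{private}.

\begin{lem}
\label{lem:spread}
If $u_{s+1},\dots,u_{2s}$ all desire $w_0$, then $G(S|0)\le|S|\eps$ for every $S\subseteq[1,s]$.
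\end{lem}
\begin{proof}
Reveal $S$ from right to left.
The increment of $j$ is at most $G(j|A_{j+s}\cup0)$, which is at most $\eps$ by~\eqref{eq:G}.
\end{proof}

\subsection{Centralized codes}

\paragraph{No message is common}
We adapt \cite[Proposition~2]{private} to show that
\begin{align}
\ell\ge\min\{\tfrac12,1-\eps\}\,\floor{m/s}.
\label{eq:blocks}
\end{align}
Choose $\floor{m/s}$ disjoint side information sets, and first reveal the indices outside them.
Then repeatedly pick a chosen set $A_i$ that is not yet revealed.
If $d_i$ is already revealed, reveal $A_i$.
The increment is at least $G(A_i|d_i)=G(A_i)+1-G(d_i)\ge1-\eps$.
Otherwise $d_i$ lies in another unrevealed chosen set, and revealing both sets gives an increment of at least $G(d_i|A_i)=1$.
This proves~\eqref{eq:blocks}.

For $\eps\le1/2$ the bound is $\floor{m/s}/2\ge4$, and for $\eps>1/2$ we have $F(\eps)=3$.
Thus~\eqref{eq:blocks} implies both lines of~\eqref{eq:convc}.

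\paragraph{Some message, say $w_0$, is common}
Put $G_0(S):=G(S\setminus0\,|\,0)$.
The chain rule and monotonicity give
\begin{align}
G_0(S\cup S')+G_0(S\cap S')\ge G_0(S)+G_0(S').
\label{eq:super}
\end{align}
By~\eqref{eq:Rcommon}, $d_{s-1}=s$ and $d_0=-s$.
Hence $1\le G_0([1,s])\le s\eps$ by Lemma~\ref{lem:spread}, so this case requires $\eps\ge1/s$.
It remains to show $\ell\ge F(\eps)$.
For any set $N$ that is disjoint from $A_{2s}$ or from $A_{3s}$, revealing that side information set, then $0$, then $N\setminus 0$ gives
\begin{align}
\ell\ge1+G_0(N).
\label{eq:far}
\end{align}

Suppose that $d_i\notin\{s,-s\}$ for some $i\in[0,s-1]$.
Let $N=[-s,s]\cup d_i$.
Given $0$, reveal the rest of $A_i$, then $d_i$, then the rest of $(-s,s)$, and finally $s$ and $-s$.
Each of $d_i,s,-s$ has increment $1$, so $\ell\ge4\ge F(\eps)$ by~\eqref{eq:far}.

Otherwise there is $a\in[1,s-1]$ with $d_{a-1}=-s$ and $d_a=s$.
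Write $f(a):=(1-(a+1)\eps)^+$.
By Lemma~\ref{lem:spread} and monotonicity,
\[
G_0([1,s])-G_0([1,a]\cup s)\ge f(a).
\]
Applying~\eqref{eq:super} to $A_a\cup s$ and $[1,s]$ therefore gives
\[
G_0([a-s+1,s])\ge G_0(A_a)+1+f(a).
\]
The reflected argument for $u_{a-1}$ gives
\[
G_0([-s,a-1])\ge1+f(s-a).
\]
The intersection of these two intervals lies in $A_a$.
So~\eqref{eq:super} and~\eqref{eq:far}, with $N=[-s,s]$, yield $\ell\ge3+f(a)+f(s-a)$.
Since $f$ is convex, this is at least $F(\eps)$, which completes the proof of~\eqref{eq:convc}.

\subsection{Decentralized codes}

From now on the code is decentralized and $\eps<1/(s-1)$.
The main difficulty is that messages can depend on each other, given $X$, along either direction of the cycle.
We separate the two directions by discarding transmissions.
For an integer interval $J$ with $|J|\le m$, let $X_J$ consist of those $X_i$ for which the integer interval $A_i$ lies in $J$.
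Define $G_J$ like $G$, with $X_J$ in place of $X$.
Then $G_J(S|T)\le G(S|T)$.

\begin{lem}
\label{lem:local}
Let $J$ be as above.
\begin{enumerate}
\item[(a)] If $C\subseteq J$ is an interval with $|C|\ge s-1$, then the messages of $J$ to the left of $C$ are independent of those to the right of $C$, given $(X_J,W_C)$.
\item[(b)] Let $J$ be the union of consecutive intervals $C,M,C'$ with $|C|,|C'|\ge s-1$. If $S\subseteq M$ and $T\supseteq C\cup C'$, then $G(S|T)=G_J(S|T\cap J)$.
\item[(c)] Let $S,T\subseteq J$. If $T$ lies to the right of $S$ and $(S+s)\cap R=\emptyset$, or if $T$ lies to the left of $S$ and $S\cap R=\emptyset$, then $G_J(S|T)\le|S|\eps$. If $w_0$ is common and $0\in J\setminus S$, the same bound holds for $G_J(S|T\cup0)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) This is the usual rectangle property of protocols.
No $A_i\subseteq J$ meets both sides of $C$.
So, for fixed $W_C$, the string $X_J$ consists of a function of the left messages and a function of the right messages, and conditioning on it keeps them independent.

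(b) Every $A_i$ that meets $M$ lies in $J$.
For fixed $W_{C\cup C'}$, the corresponding $X_i$ are functions of $W_M$, and all other transmissions and messages are jointly independent of $W_M$.
The latter can thus be dropped from both sides.

(c) By reflection it is enough to treat the first case.
Reveal $S$ from right to left.
By monotonicity and (a), the increment of $j$ is at most $G_J(j|J\cap(j,j+s))\le G(j|A_{j+s})$, and~\eqref{eq:left} applies.
With $0$ added to the conditioning, the same steps give the bound $G(j|A_{j+s}\cup0)$.
This equals $G(j|A_{j+s})$, because $u_{j+s}$ holds or decodes $w_0$.
\end{proof}

Call $u_i$ \emph{right-looking} if $d_i$ has a representative in $(i,i+m/2]$, and \emph{left-looking} if it is right-looking after reflection.
Every user is of at least one of these types.
The next lemma is the reason for the second threshold.

\begin{lem}
\label{lem:nocommon}
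No message is common.
\end{lem}
\begin{proof}
Suppose that $w_0$ is common, and recall~\eqref{eq:Rcommon}.

Assume first that $R$ meets $(0,s)$, and let $r$ be its largest element there.
Take $J=(r-s,2s)$ and $B=(s,2s)$.
As $r,s\in R$, Lemma~\ref{lem:local}(b) gives
\[
G_J([r,s]\,|\,(r-s,r)\cup B)=G([r,s]\,|\,A_{r-1}\cup B)\ge2.
\]
The set $S=(r-s,s]\setminus0$ has at most $2s-2$ elements, and $S+s$ avoids $R$.
Lemma~\ref{lem:local}(c) now gives $2\le G_J(S|B\cup0)\le2(s-1)\eps$, a contradiction.

Hence $R=\{0,s\}$.
The set of users $u_1,\dots,u_{s-2}$ is invariant under reflection, so we may assume that one of them, $u_i$, is right-looking.
Let $d\in(i,i+m/2]$ be its desired index.
Take $C=[i-s+2,i]$, $B=(d,d+s)$ and $J=[i-s+2,d+s-1]$.
By Lemma~\ref{lem:local}(b), $G_J(d|C\cup B)=G(d|A_i\cup B)=1$.
Since $0\in C$, the set $S=(C\setminus0)\cup d$ has $s-1$ elements, and again $S+s$ avoids $R$.
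So $1\le G_J(S|B\cup0)\le(s-1)\eps$, a contradiction.
\end{proof}

\subsection{Case $\eps<1/s$: $\ell\ge\frac{3m}{2s}-1$}

\begin{lem}
\label{lem:two}
Let $\eps<1/s$, and let $u_i$ desire $w_d$ with $d\in(i,i+m/2]$.
If some side information set $B\subseteq(d,d+2s)$ has $G(d|B)\le\eps$, then $|R\cap(i,i+s]|\ge2$.
\end{lem}
\begin{proof}
Otherwise $R\cap(i,i+s]\subseteq\{r\}$ for some $r\in(i,i+s]$.
Let $J=[i-s+2,\max B]$, so that $|J|<m/2+3s<m$, and consider the possibly empty intervals
\[
V=[i-s+2,r-s],\quad Y=(r-s,i],\quad U=(i,r).
\]
Note that $|Y|+|U|=s-1$, and that $Y+s$ and $U$ avoid $R$.
By Lemma~\ref{lem:local}(b),
\begin{align*}
1&=G_J(d|V\cup Y\cup B)\\
&=G_J(d|Y\cup B)+I(w_d;W_V|X_J,W_{Y\cup B}).
\end{align*}
By Lemma~\ref{lem:local}(c), the first term is at most
\[
G_J(d|B)+G_J(Y|B\cup d)\le(1+|Y|)\eps.
\]
By Lemma~\ref{lem:local}(a) with $C=Y\cup U$, and then (c), the second term is at most
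\begin{align*}
I(W_{(i,\max B]};W_V|X_J,W_Y)&=I(W_U;W_V|X_J,W_Y)\\
&\le G_J(U|V\cup Y)\le|U|\eps.
\end{align*}
Thus $1\le s\eps$, a contradiction.
\end{proof}

By~\eqref{eq:left}, Lemma~\ref{lem:two} applies with $B=A_{d+s}$ whenever $d+s\notin R$.
Up to reflection some user is right-looking, so $R\ne\emptyset$.
For $r\in R$, the same choice for $u_{r-1}$ shows that either $r+s\in R$ or $R$ meets $(r,r+s)$.
Hence any $s$ consecutive indices contain an element of $R$.

It follows that a set $B$ as in Lemma~\ref{lem:two} exists for every $d$.
Indeed, take $r\in R\cap(d+s,d+2s]$ and $B=A_{r-1}$, and note that $d_{r-1}=r\ne d$.
So every right-looking $u_i$ has $|R\cap(i,i+s]|\ge2$, and by reflection every left-looking $u_i$ has $|R\cap(i-s,i]|\ge2$.
In both cases $|R\cap(i-s,i+s]|\ge3$.
Summing over $i$ gives $|R|\ge3m/(2s)$.

Now reveal $A_i$ and then $i+1,i+2,\dots$ around the cycle.
Each element of $R\setminus A_i$ has increment $1$.
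Choosing $i$ to minimize $|R\cap A_i|$, we get
\[
\ell\ge|R|-\floor{s|R|/m}.
\]
If $|R|<2m/s$, this is at least $|R|-1$.
Otherwise it is at least $|R|(1-s/m)\ge2m/s-2$.
In both cases $\ell\ge3m/(2s)-1$.

\subsection{Case $1/s\le\eps<1/(s-1)$: $\ell\ge\frac ms-25$}

Here $R$ need not be as dense, so we group the users by their desired messages.
A \emph{run} is a maximal interval $[p,q]$ of users who all desire the same message $w_d$.
It is \emph{left-anchored} if $d=p-s$, that is, if $p\in R$.
It is \emph{right-anchored} if $d=q+1$, that is, if $q+1\in R$.
By Lemma~\ref{lem:nocommon} it cannot be both.
A run is \emph{regular} if it is anchored and has at most $s$ users.
For a run $[p,q]$ let
\[
D^-=(p-s,p),\quad M=[p,q-s+1],\quad D^+=(q-s+1,q],
\]
and let $\eta^\pm=G(d|D^\pm)$.
We show that irregular runs are few, and that runs of either kind cost about $1/s$ per user.

\begin{lem}
\label{lem:irr}
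An irregular run has $\eta^-,\eta^+<1/2$.
If it has $t>s$ users, then $G(M|D^-\cup D^+)\ge t/s-2$.
\end{lem}
\begin{proof}
Recall that $\eps<1/(s-1)\le1/4$.
If the run is not left-anchored, then $u_{p-1}$ neither holds nor desires $w_d$, so $\eta^-\le\eps$.
If it is left-anchored, then it has more than $s$ users.
Shift the indices so that $d=0$ and $p=s$.
Then $s\in R$, and Lemmas~\ref{lem:spread} and~\ref{lem:nocommon} give
\[
\eta^-+1\le G([0,s])=G(0)+G([1,s]|0)\le(s+1)\eps.
\]
Hence $\eta^-<2\eps<1/2$.
The bound on $\eta^+$ follows by reflection.

Now let $t>s$ and $J=D^-\cup M\cup D^+$, so $d\notin J$.
Let $C\subseteq M$ be a side information set.
Its user belongs to the run, so $G(d|C)=1$.
Put $\gamma=G(C|D^-\cup D^+)$.
By Lemma~\ref{lem:local}(b) and (a),
\begin{align*}
\gamma&=G_J(C|D^-)+I(W_C;W_{D^+}|X_J,W_{D^-})\\
&\le G_J(C|D^-)+I(W_{C\cup D^-};W_{D^+}|X_J)\\
&=G_J(C|D^-)+I(W_C;W_{D^+}|X_J)\\
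&\le G(C|D^-)+G(C|D^+).
\end{align*}
Lemma~\ref{lem:local}(b) also gives $G(C|D^-\cup D^+\cup d)=\gamma$.
Expanding $G(C\cup d|D^\pm)$ in both orders, we obtain
\[
G(C|D^\pm)+1=\eta^\pm+G(C|D^\pm\cup d)\le\eta^\pm+\gamma.
\]
Together these imply $\gamma\ge2-\eta^--\eta^+>1$.
Finally, $M$ contains $\floor{(t-s+1)/s}\ge t/s-2$ disjoint side information sets, and we reveal them one by one.
\end{proof}

\paragraph{Number of irregular runs}
We may assume $\ell\le m/s$.
By averaging, we can shift the indices so that $\ell_1+\dots+\ell_{s-1}\le(s-1)\ell/m<1$.
Let $J=[1,m]$, so that $X_J=(X_s,\dots,X_m)$.
Define the nonnegative numbers
\begin{align*}
\alpha_j&=G(j|[1,j-1])-G(j|(j-s,j)), && j\in[s,m],\\
\beta_j&=G(j|(j,m])-G(j|(j,j+s)), && j\in[1,m-s+1].
\end{align*}
By Lemma~\ref{lem:local}(a), $G(j|(j-s,j))\ge G_J(j|[1,j-1])$ for $j\in[s,m]$.
Therefore
\begin{align*}
\sum_j\alpha_j&\le\sum_{j=1}^m\big(G(j|[1,j-1])-G_J(j|[1,j-1])\big)\\
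&=H(X)-H(X_J)<1.
\end{align*}
In the same way $\sum_j\beta_j<1$.

Consider an irregular run $[p,q]\subseteq[s,m]$ with desired index $d\in[1,m]$.
Either $d\le p-s$ or $d>q$.
In the first case
\[
\alpha_p\ge I(w_p;w_d|X,W_{D^-})=1-\eta^->1/2.
\]
In the second case, likewise, $\beta_{q-s+1}>1/2$.
So at most two irregular runs lie in $[s,m]$.

Call a run \emph{special} if it is one of these, or if it meets both $[s,m]$ and $[1,s-1]$.
There are at most four special runs.
The other users in $[s,m]$ form at most three intervals, each a union of regular runs.
We call these intervals \emph{stretches}.

\paragraph{Cost of a stretch}
We claim that a stretch $[P,Q]$ with $n$ users satisfies
\begin{align}
G([P,Q])\ge\frac ns-5-\sum_{j\in[P,Q-s]}\beta_j.
\label{eq:stretch}
\end{align}
We may assume $n\ge5s$.
In a stretch, any $s$ consecutive indices contain the start of a run.
Since the runs are anchored, one of any two consecutive starts is in $R$.
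Thus any $2s$ consecutive indices of the stretch meet $R$.
Let $r_0<\dots<r_k$ be the elements of $R\cap[P+s-1,Q]$.
Then $r_h-r_{h-1}\le2s$ for all $h$, and $r_k-r_0\ge n-5s$.

Reveal $[P,Q]$ from left to right.
The increment of $(r_{h-1},r_h]$ is at least $1$, because $r_h\in R$.
If $r_h-r_{h-1}>s$, this interval contains $[j,j+s]$ with $j=r_h-s$, and its increment is at least
\[
G(j|(j,j+s))+G(r_h|A_{r_h-1})=(1-\beta_j)+1.
\]
Here we used $G(j|(j,m])=1$, which holds because $d_{r_h}=j$.
In both cases the increment is at least $(r_h-r_{h-1})/s-\beta_{r_h-s}$.
Summing over $h$ proves~\eqref{eq:stretch}.

\paragraph{Total cost}
Set aside the sets $M$ of the special runs with more than $s$ users.
Reveal all other indices first, and then these sets one by one.
The first step includes the stretches.
It also includes the sets $D^\pm$ of these runs, since every element of $D^\pm$ is among the last $s-1$ indices of the run that contains it.
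The stretches and the special runs together contain more than $m-s$ users.
By~\eqref{eq:stretch} and Lemma~\ref{lem:irr},
\[
\ell\ge\frac{m-s}{s}-3\cdot5-4\cdot2-\sum_j\beta_j\ge\frac ms-25.
\]
This proves~\eqref{eq:convd} and Theorem~\ref{thm:conv}.

\section{Proof of Theorem~\ref{thm:ach}}
\label{sec:ach}

Both schemes assemble a key, about as long as a message, from small pieces of many messages.
A user may learn the whole key and still learn little about any one message.
The use of non-sensitive messages as keys appears in~\cite{leak2}.
Here every message is sensitive, and the thresholds come from the number of messages that can contribute a piece.
We give one example of each scheme, and prove the general cases in Appendices~\ref{app:mid} and~\ref{app:const}.
All sums are bitwise modulo $2$.

\subsection{Case $\eps\ge1/s$: $\ld\le\frac ms+6$}

\paragraph*{Example with $2s$ dividing $m$}
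A central transmitter can securely satisfy $u_0,\dots,u_{2s-1}$ with the single sum $w_0+w_s$~\cite{private}, but no user holds both terms.
Split each message $w_k$ into $s$ equal pieces $w_k^0,\dots,w_k^{s-1}$.
For $j\in[1,s-1]$, let
\begin{align*}
u_{s-1}&\text{ send } w_0^0 \text{ and all } w_0^j+w_j^0,\\
u_{s}&\text{ send } w_s^0 \text{ and all } w_j^0+w_s^j.
\end{align*}
A user who holds one of $w_0,w_s$ decodes the other, and learns one piece of each message between them.
Any other user holds nothing in $[0,s]$ and can recover only the pieces $w_0^0$ and $w_s^0$.
Repeating this every $2s$ indices gives a $\frac1s$-secure code of length $m/s$.

\begin{rem}
As in~\cite{eic}, one centralized transmission is replaced by two decentralized ones.
The key makes this splitting $\frac1s$-secure.
The general construction needs only $s\ge4$.
So it also covers $s=4$ and odd $m\ge 32$, where no linear code exists for $\eps=0$ \cite[Theorem~1]{source}.
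\end{rem}

\subsection{Case $\eps\ge1/(s-1)$: $\ld\le F(\eps)$}

\paragraph*{Example with $s=5$, $\eps=1/4$}
Let $\kappa=4$, and write $w_j[t]$ for bit $t$ of $w_j$.
The users send $w_0$ uncoded, the five bits
\begin{gather*}
w_5[1],\quad w_2[2]+w_5[2],\quad w_1[1]+w_2[3]+w_5[3],\\
w_{-1}[1]+w_2[4]+w_3[1],\quad w_3[1]+w_5[4],
\end{gather*}
and the four bits
\begin{gather*}
w_{-5}[1],\quad w_{-3}[2]+w_{-5}[2],\\
w_{-1}[1]+w_{-3}[3]+w_{-5}[3],\quad w_{-2}[1]+w_{-3}[4]+w_{-5}[4].
\end{gather*}
Users $u_0,u_1$ decode $w_{-5}$, users $u_2,u_3,u_4$ decode $w_5$, and all other users decode $w_0$.
No user learns more than one bit of an undesired message.
The length is $13/4=F(1/4)$ for every $m\ge40$, and it is optimal by Theorem~\ref{thm:conv}.

\begin{rem}
The message $w_2$ hides $w_5$ from the users on its left, and the key bits hide $w_2$ from the users who hold $w_5$.
The sum $w_{-1}[1]+w_2[4]+w_3[1]$ passes the key bit $w_3[1]$ to $u_2$.
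A user can link two key bits in this way at distance at most $s-1$, whereas a central transmitter can link them at distance $s$.
This makes one more message available for the key and lowers the threshold to $1/s$.
\end{rem}

\section{Conclusion}
\label{sec:concl}

For $s\ge5$ and $m\ge8s$, the length of secure decentralized circular PICOD is, up to an additive constant, a step function of the leakage, with steps at $1/s$ and $1/(s-1)$.
Between these two values a central transmitter needs length less than $4$, while the users need about $m/s$, even with nonlinear encoders.
We did not optimize the additive constants.
The full tradeoff for $s\le4$ or $m<8s$ remains open, as does the effect of letting users react to earlier transmissions.

\begin{thebibliography}{99}
\bibitem{ic} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1479--1494, 2011.
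\bibitem{picod} S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp. 6192--6203, 2015.
\bibitem{pir} T.~Guo, R.~Zhou, and C.~Tian, ``On the information leakage in private information retrieval systems,'' \emph{IEEE Trans. Inf. Forensics Security}, 2020.
\bibitem{dpicod} T.~Liu and D.~Tuninetti, ``Decentralized pliable index coding,'' \emph{Proc. Int. Symp. Inf. Theory}, 2019. arXiv:1904.05272.
\bibitem{private} T.~Liu and D.~Tuninetti, ``Private pliable index coding,'' \emph{Information Theory Workshop}, 2019. arXiv:1904.04468.
\bibitem{sdpicod} T.~Liu and D.~Tuninetti, ``Secure decentralized pliable index coding,'' \emph{Proc. Int. Symp. Inf. Theory}, 2020. arXiv:2001.03810.
\bibitem{source} T.~Liu and D.~Tuninetti, ``Optimal linear coding schemes for the secure decentralized pliable index coding problem,'' arXiv:2010.10494, 2020.
\bibitem{conv} Y.~Liu, L.~Ong, P.~Sadeghi, N.~Aboutorab, and A.~Sharififar, ``On converse results for secure index coding,'' arXiv:2105.07211, 2021.
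\bibitem{leak1} Y.~Liu, L.~Ong, P.~L. Yeoh, P.~Sadeghi, J.~Kliewer, and S.~Johnson, ``Information leakage in index coding,'' arXiv:2205.10821, 2022.
\bibitem{leak2} Y.~Liu \emph{et al.}, ``Information leakage in index coding with sensitive and non-sensitive messages,'' \emph{Proc. Int. Symp. Inf. Theory}, 2022.
\bibitem{pic} V.~Narayanan, J.~Ravi, V.~K. Mishra, B.~K. Dey, N.~Karamchandani, and V.~M. Prabhakaran, ``Private index coding,'' \emph{Proc. Int. Symp. Inf. Theory}, 2018.
\bibitem{target} A.~Padmanabhan, D.~Arun Bindhu, N.~S. Karat, and S.~Sasi, ``Secure decentralized pliable index coding for target data size,'' arXiv:2602.03579, 2026.
\bibitem{eic} A.~Porter and M.~Wootters, ``Embedded index coding,'' \emph{Information Theory Workshop}, 2019. arXiv:1904.02179.
\bibitem{sasi} S.~Sasi and B.~S. Rajan, ``On pliable index coding,'' arXiv:1901.05809, 2019.
\end{thebibliography}

\appendices

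\section{Case $\eps\ge1/s$: length $\frac ms+6$}
\label{app:mid}

\subsection{Achievable scheme}

We first give a code of length $2$ on the block of messages $[0,s]$.
It is specified by a set $K$, which is $\{0,s\}$ for a \emph{large} code and $\{0,1,a,s\}$, with $2\le a\le s-1$, for a \emph{small} code.
Split the messages into $s$ pieces as in Section~\ref{sec:ach}.
For $j\in[1,s-1]$, put $v_j=w_j^j$ if $j\in K$ and $v_j=w_j^0$ otherwise, and let
\[
y_j=\sum_{k\in K,\,k<j}w_k^j+v_j,\qquad
y_j'=w_j^0+\sum_{k\in K,\,k>j}w_k^j.
\]
User $u_{s-1}$ sends $w_0^0$ and all $y_j$.
User $u_s$ sends $w_s^0$ and all $y_j'$.

Say that the code \emph{serves} the users who hold all but one message of $W_K$.
A large code serves the $2s$ users in $[0,2s-1]$.
A small code serves the users in $[a,s]$, whose number can be any integer in $[2,s-1]$.

Write $m=2sq+n$ with $q\ge3$ and with $n=0$ or $2\le n\le2s+1$.
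For $s\ge4$, $n$ is a sum of at most three integers from $[2,s-1]$.
So we can partition the users into $q$ intervals served by shifted large codes and at most three intervals served by shifted small codes, with no two small ones adjacent.
The total length is at most $2q+6\le m/s+6$.

The message blocks of these codes are disjoint.
This is clear for adjacent large codes.
If a small code has block $[0,s]$, the previous block ends at $a-s<0$ and the next one starts at $s+1$.
Since every user is served by exactly one code, it is enough to analyze one block.

\subsection{Decodability}

For $j\notin K$ we have $y_j+y_j'=\sum_{k\in K}w_k^j$.
A served user who lacks $w_s$ obtains $w_s^j$ from this sum if $j\notin K$, and from $y_j'$ if $j\in K$.
The piece $w_s^0$ is sent uncoded.
A served user who lacks $w_0$ proceeds in the same way, with $y_j$ in place of $y_j'$.

\subsection{Security constraint}

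Only one piece of each message outside $W_K$ is used, so~\eqref{eq:sec} holds on the block for served users.

For the other users, divide the transmissions into groups: $\{y_j,y_j'\}$ is a group for each $j\notin K$, and every remaining transmission is a group by itself.
Different groups involve disjoint sets of pieces, and a group involves at most one piece of each message.
By linearity, each piece is either determined by a user's view or independent of it.
Hence the leakage of a message is $1/s$ times the number of its pieces that the user can determine.

Let $a$ be the second largest element of $K$, so $a=0$ for a large code.
A side information set meets the block in an initial or a final segment, possibly empty.
An unserved user with an initial segment holds nothing in $[a,s]$.
Then $y_j'$ has at least two unknown terms: $w_s^j$, and either $w_a^j$ (if $j<a$) or $w_j^0$ (if $j\ge a$).
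For $j\notin K$, the sum $y_j+y_j'$ has the unknown terms $w_a^j$ and $w_s^j$.
If $y_j$ has a single unknown term, it is the last one, $v_j$.
So the user determines at most $w_0^0,v_1,\dots,v_{s-1},w_s^0$, which is one piece per message.
For a final segment, the same argument with $y_j$ and $y_j'$ exchanged leaves at most the pieces $w_j^0$, $j\in[0,s]$.
This proves part 1 of Theorem~\ref{thm:ach}.

\section{Cases $\eps\ge1/(s-1)$ and $\eps\ge1/s$: length $F(\eps)$}
\label{app:const}

\subsection{Achievable scheme}

Let $\sigma=s-1$ in the decentralized case and $\sigma=s$ in the centralized case, so that $\eps\ge1/\sigma$.
Since $F$ is continuous, we may assume that $\eps$ is rational and that $\eps\kappa$ is an integer.
Let $a=\floor{s/2}$ and $b=\ceil{s/2}$, and note that $a,b\le\sigma-1$.
The code consists of $w_0$, a right part, and a left part.

For the \emph{right part}, give each bit position $t\in[1,\kappa]$ one of the $\sigma$ labels in
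\[
[a+1-\sigma,-1]\cup[1,a]\cup\{s\}.
\]
Use each label at most $\eps\kappa$ times, and use the $a+1$ positive labels as often as possible.
A fraction $(1-(a+1)\eps)^+$ of the positions then have a negative label.
Below, $k_j$ denotes a \emph{key bit}, that is, one of the first $\eps\kappa$ bits of $w_j$, chosen differently for different $t$.
For a position $t$ with label $j$, send
\begin{align*}
&w_s[t] &&\text{if } j=s,\\
&w_a[t]+w_s[t] &&\text{if } j=a,\\
&k_j+w_a[t]+w_s[t] &&\text{if } 0<j<a,\\
&k_j+w_a[t]+k_{j+\sigma}\ \text{ and }\ k_{j+\sigma}+w_s[t] &&\text{if } j<0.
\end{align*}
In the last line $a<j+\sigma<s$.
Every sum involves only indices in $[1,s]$, or only indices in $[j,j+\sigma]$.
So for $\sigma=s-1$ each sum can be computed by some user.

The \emph{left part} is the reflection of the same construction with $b$ in place of $a$.
The right part involves only indices in $(-b,s]$, and the left part only indices in $[-s,a-1]$.
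The total length is $F(\eps)$.

\subsection{Decodability}

Users outside $[0,s-1]$ desire $w_0$.
A user $u_i$ with $i\in[a,s-1]$ holds $W_{[0,a]}$, and for each negative label $j$ it holds $w_j$ or $w_{j+\sigma}$.
It therefore decodes $w_s$.
By reflection, the users in $[0,s-1-b]=[0,a-1]$ decode $w_{-s}$.

\subsection{Security constraint}

Every user holds or desires $w_0$.
Of each message with index outside $\{-s,-b,0,a,s\}$, only the first $\eps\kappa$ bits are used.
It remains to check $w_a$ and $w_s$, since the reflected argument covers $w_{-b}$ and $w_{-s}$.
A user who holds $w_a$ either holds or desires $w_s$.
This leaves two cases.

\paragraph{The user holds neither $w_a$ nor $w_s$}
Then it holds nothing in $[a,s]$.
Give it all messages outside $[a,s]$, which determine the left part.
If $t$ has label $s$, flipping $w_a[t]$ leaves its view unchanged.
If $t$ has label $j\ne s$, so does flipping $w_a[t]$ and $w_s[t]$, together with $k_{j+\sigma}$ when $j<0$.
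These flips act on disjoint sets of bits.
Hence, given the view, $w_a$ is uniform, and so are the at least $(1-\eps)\kappa$ bits of $w_s$ whose label is not $s$.

\paragraph{The user holds $w_s$ but not $w_a$}
Then its side information lies in $(a,2s)$ and avoids $[-s,a]$.
Give it $w_0$ and all messages outside $[-s,a]$.
The bits of the left part are linearly independent as functions of $(w_{-s},w_{-b})$, and these two messages occur nowhere else in the view.
So the left part is independent of $w_a$ and the rest of the view jointly, and it can be discarded.
If $t$ has label $s$, flipping $w_a[t]$ leaves the remaining view unchanged.
If $t$ has label $j\notin\{a,s\}$, so does flipping $w_a[t]$ and $k_j$.
Hence the at least $(1-\eps)\kappa$ bits of $w_a$ whose label is not $a$ are uniform given the view.

Thus~\eqref{eq:sec} holds for all users, which proves parts 2 and 3 of Theorem~\ref{thm:ach}.

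\end{document}
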